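\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cl}{{\tt cl}}

\title{\LARGE \bf A Short Proof of Finite-Time Convergence for Robust Reference Governors with Time-Varying Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference governor for a stable linear system can accommodate time-varying bounds on estimation errors through a sequence of safe sets. Castroviejo-Fernandez, Li, Cotorruelo, Garone and Kolmanovsky gave a finite-time convergence result for such a governor, assuming a feasible start and nested steady-state constraint sets with positive margins. In this paper the result is proved by superposition, without minimal invariant sets. The desired reference is required to be constant from an instant at which the steady-state constraint set is convex and admits it. The original proof uses such a restriction on timing tacitly, and an example shows that it cannot be omitted. The original assumptions of a compact terminal error bound and a nonempty auxiliary safe set are not needed. An explicit bound on the settling time also follows.
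\end{abstract}

\section{Introduction}

A Reference Governor (RG) \cite{survey} enforces constraints on a stabilized system by moving the applied command toward the desired one only as far as is safe. Its main performance guarantee is that a constant reference, admissible in steady state with some margin, is reached after finitely many steps.

Without disturbances the argument is classical, and it is reviewed for command governors in \cite[Theorem 1]{inexact}. The command increments vanish, so the state approaches equilibrium, and near equilibrium a further step of fixed size is safe. Persistent disturbances keep the state away from equilibrium. Governors for a fixed disturbance set are developed in \cite{fast}, and the associated theory of disturbance invariant sets in \cite{invariant}. More recently, the authors of \cite{oco} obtain a positive lower bound on the step parameter for a fixed disturbance set, using a different governor built on a contractive set.

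In \cite{source}, the disturbance acting on the prediction model is an observer error, and its bounding set changes with time. The main result there, Proposition~5, is finite-time convergence. Its proof returns to the time-invariant setting. The error sets are enclosed in one compact set, and the state estimate is shown to approach a translate of the corresponding infinite Minkowski sum. A neighborhood of that translate is placed in an auxiliary safe set by an appeal to \cite[Theorem 7.1]{invariant}, and a uniform feasible step is deduced.

In this paper, all of these steps are avoided. We compare the state estimate with the error-free trajectory that starts from it at one fixed instant $m$. Their difference is the response to the errors since $m$, and the steady-state constraint set of the instant $m$ already leaves room for that response at every later time. The errors therefore need no asymptotic analysis. Besides linearity, the proof uses two facts: a bounded monotone sequence converges, and a stable linear system with a convergent input has a convergent state.

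The ingredients have precedents. Splitting a trajectory into nominal and disturbance parts is standard for robust command governors \cite{casavola} and in tube-based predictive control \cite{mayne}. Comparing a nominal transient with a steady-state margin is the idea behind the feed-forward command governor \cite{ffcg}. The monotonicity of the commands is used in \cite{source} as well. The contribution here is to apply the splitting from a fixed instant to the unmodified governor of \cite{source}, which removes the invariant set argument and the hypotheses that served it.

The next two sections recall the model and the safe sets. We then prove constraint satisfaction and convergence, compare the hypotheses with those of \cite{source}, and bound the settling time. The last two sections contain examples and conclusions. One of the examples shows that \cite[Proposition 5]{source}, read literally, needs a small correction.

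\textbf{Notations:} The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\mathcal B$ for the closed unit ball. For vectors $a,b$, we write $(a,b)$ for the stacked vector and $[a,b]$ for the segment joining them. For sets, $S_1\oplus S_2=\{a+b: a\in S_1,\ b\in S_2\}$ and $S_1\ominus S_2=\{a:\{a\}\oplus S_2\subseteq S_1\}$. A matrix is Schur if its spectral radius is less than one.

\section{System, Observer and Prediction Model}

The plant, control law and observer of \cite{source} are
\begin{align*}
x_{n+1}&=Ax_n+B(u_n+w_n),\qquad y_n=Cx_n,\\
u_n&=K\hat x_n+\Gamma v_n-\hat w_n,\\
\hat x_{n+1}&=A\hat x_n+B(u_n+\hat w_n)+L_x(y_n-C\hat x_n),\\
\hat w_{n+1}&=\hat w_n+L_w(y_n-C\hat x_n).
\end{align*}
Here $v_n$ is the applied command, the disturbance satisfies $w_n\in W$ and $w_{n+1}-w_n\in\tilde W$, and the constraints are $x_n\in X$, $u_n\in U$. In terms of the error $e_n=(x_n-\hat x_n,\,w_n-\hat w_n)$ and the output $y_{\cl,n}=(x_n,\,u_n+w_n)$, substitution gives the prediction model
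\begin{equation}\label{eq:model}
\begin{aligned}
\hat x_{n+1}&=A_\cl\hat x_n+B_\cl v_n+B_we_n,\\
y_{\cl,n}&=C_\cl\hat x_n+D_\cl v_n+D_we_n,
\end{aligned}
\end{equation}
with $A_\cl=A+BK$, $B_\cl=B\Gamma$, $D_w=I$ and
\[
B_w=\begin{bmatrix}L_xC&0\end{bmatrix},\quad
C_\cl=\begin{bmatrix}I\\K\end{bmatrix},\quad
D_\cl=\begin{bmatrix}0\\\Gamma\end{bmatrix}.
\]
The constraints hold whenever $y_{\cl,n}\in Y_\cl=X\times(U\ominus(-W))$.

Throughout, $A_\cl$ is Schur and $e_n\in\Omega_n$ for given sets $\Omega_n$. Any error sequence obeying these bounds is called \emph{admissible}.

\begin{remark}
The proofs apply to (\ref{eq:model}) with any Schur $A_\cl$, any choice of the other matrices and any set $Y_\cl$. They thus cover both error bounding schemes of \cite{source}, as well as the unmatched disturbances of \cite[Section 7]{source}.
\end{remark}

\section{Safe Sets}

Let $H^x_\infty=(I-A_\cl)^{-1}B_\cl$ and $H^y_\infty=D_\cl+C_\cl H^x_\infty$ be the steady-state gains. If the command $v$ is held from the state $\hat x$ and the errors are zero, the output after $k$ steps is
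\begin{equation}\label{eq:free}
H^y_\infty v+C_\cl A_\cl^k(\hat x-H^x_\infty v).
\end{equation}
If instead the state at the instant $n$ and the commands are zero, the outputs that admissible errors can produce after $k$ steps form the set
\[
\mathcal E^y(n,k)=D_w\Omega_{n+k}\oplus\bigoplus_{i=0}^{k-1}C_\cl A_\cl^{k-1-i}B_w\Omega_{n+i},
\]
where an empty sum is $\{0\}$.

The safe set $O_{\infty,n}$ consists of the pairs $(v,\hat x)$ such that holding $v$, from the state $\hat x$ at the instant $n$, keeps the output in $Y_\cl$ at that instant and all later ones, for all admissible errors. By linearity, this means that (\ref{eq:free}) lies in $Y_\cl\ominus\mathcal E^y(n,k)$ for every $k\geq0$, which is the definition in \cite{source}.

As in \cite[Section 5]{source}, the design uses steady-state constraint sets $\tilde Y_n$ and margins $\epsilon_n>0$ that satisfy, for all $n,k\geq0$,
\begin{gather}
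\tilde Y_n\subseteq\tilde Y_{n+1},\label{eq:nested}\\
\tilde Y_n\oplus\epsilon_n\mathcal B\oplus\mathcal E^y(n,k)\subseteq Y_\cl.\label{eq:margin}
\end{gather}
These are standing assumptions. The governor works with the sets
\[
\tilde O_{\infty,n}=\{(v,\hat x)\in O_{\infty,n}:~H^y_\infty v\in\tilde Y_n\}.
\]

\section{Reference Governor}

Call $v$ \emph{feasible at $n$} if $(v,\hat x_n)\in\tilde O_{\infty,n}$. Given the desired reference $r_n$, $n\geq1$, the governor applies
\begin{equation}\label{eq:rg}
v_n=v_{n-1}+\kappa_n(r_n-v_{n-1}),
\end{equation}
with the largest $\kappa_n\in[0,1]$ for which $v_n$ is feasible at $n$. In other words, $v_n$ is the feasible point of $[v_{n-1},r_n]$ nearest to $r_n$. As in \cite{source}, the maximum is taken to be attained whenever a feasible choice exists. This is automatic if $Y_\cl$ and $\tilde Y_n$ are closed.

We first recall why the governor is well defined and safe \cite[Propositions 2 and 4]{source}:

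\begin{proposition}\label{prop:safe}
If (\ref{eq:nested}) holds and $(v_0,\hat x_0)\in\tilde O_{\infty,0}$, then for all $n\geq0$ the command $v_n$ is defined and feasible at $n$, and $y_{\cl,n}\in Y_\cl$.
\end{proposition}

\begin{proof}
Let $v_n$ be feasible at $n$. Then $y_{\cl,n}\in Y_\cl$. Any response to the held command $v_n$ and admissible errors from $\hat x_{n+1}$ is the tail of such a response from $\hat x_n$, so $(v_n,\hat x_{n+1})\in O_{\infty,n+1}$. By (\ref{eq:nested}), $v_n$ is feasible at $n+1$. Hence $v_{n+1}$ is defined and feasible at $n+1$, and induction applies.
\end{proof}

The main result is the following:

\begin{proposition}\label{prop:main}
Let $A_\cl$ be Schur, let (\ref{eq:nested})--(\ref{eq:margin}) hold, and let $(v_0,\hat x_0)\in\tilde O_{\infty,0}$. Suppose that, for some $m\geq0$, $r_n=r$ for all $n>m$. Suppose also that $\tilde Y_m$ is convex and contains $H^y_\infty r$ or, more generally, that
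\begin{equation}\label{eq:segment}
H^y_\infty v\in\tilde Y_m\quad\text{for all }v\in[v_m,r].
\end{equation}
Then $v_n=r$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Since $H^y_\infty v_m\in\tilde Y_m$, the convex case is an instance of (\ref{eq:segment}). Let $M=\sup_{k\geq0}\|C_\cl A_\cl^k\|<\infty$, and drive the error-free model with the commands actually applied:
\[
z_m=\hat x_m,\qquad z_{n+1}=A_\cl z_n+B_\cl v_n\quad(n\geq m).
\]
Follow the actual trajectory from $m$ to some $n>m$, and from then on hold a command $v\in[v_m,r]$ under arbitrary admissible errors. Superposition from the instant $m$ shows that the output at $n+k$ lies in
\[
\{H^y_\infty v+C_\cl A_\cl^k(z_n-H^x_\infty v)\}\oplus\mathcal E^y(m,n+k-m).
\]
As $H^y_\infty v\in\tilde Y_m\subseteq\tilde Y_n$, the margin (\ref{eq:margin}) at the instant $m$ gives
\begin{equation}\label{eq:key}
v\in[v_m,r],\quad M\|z_n-H^x_\infty v\|\leq\epsilon_m
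\quad\Longrightarrow\quad v\text{ is feasible at }n.
\end{equation}

By (\ref{eq:rg}), the commands move monotonically along $[v_m,r]$ toward $r$, so they have a limit $\bar v$. Since $A_\cl$ is Schur, $z_n\to H^x_\infty\bar v$. Fix $v=\bar v+\theta(r-\bar v)$, with $\theta\in(0,1]$ so small that $M\|H^x_\infty(\bar v-v)\|<\epsilon_m$. For all large $n$, this point of $[v_{n-1},r]$ is feasible by (\ref{eq:key}), and therefore
\[
\|r-\bar v\|\leq\|r-v_n\|\leq\|r-v\|=(1-\theta)\|r-\bar v\|.
\]
As $\theta>0$, all of these terms are zero. Thus $v_n=r$.
\end{proof}

\begin{remark}\label{rem:source}
In \cite[Proposition 5]{source}, $r_n$ is eventually equal to $r$, and there is $\bar n>0$ such that $\tilde Y_{\bar n}$ is convex and contains $H^y_\infty r$. It is further assumed that $\Omega_{\bar n}$ is compact, that it contains every later $\Omega_n$, and that an auxiliary set $\bar O_\infty$ is nonempty. That set consists of the pairs $(v,\hat x)$ with $H^y_\infty v\in\tilde Y_{\bar n}$ for which (\ref{eq:free}) lies, for every $k$, in
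\[
Y_\cl\ominus\Big(D_w\Omega_{\bar n}\oplus\bigoplus_{i=0}^\infty C_\cl A_\cl^iB_w\Omega_{\bar n}\Big).
\]
Proposition~\ref{prop:main} gives the conclusion, without these three further assumptions, in each of the following cases.
\begin{itemize}
\item[(a)] $r_n=r$ for $n>\bar n$. Take $m=\bar n$. This includes the case treated by the proof in \cite{source}, which starts by setting $r_n=r$ for all $n$.
\item[(b)] The reference settles at an arbitrary instant, and $\tilde Y_n$ is convex for infinitely many $n$. Take a large such $n$ as $m$. For convex $Y_\cl$ this includes every construction of $\tilde Y_n$ in \cite{source}, since each has the form $Y_\cl\ominus S$.
\item[(c)] $H^y_\infty v_m\in\tilde Y_{\bar n}$ for some $m\geq\bar n$ after which the reference is constant. The last step of the proof in \cite{source} uses this inclusion, and it implies (\ref{eq:segment}).
\end{itemize}
The literal statement in \cite{source} also allows the reference to change after $\bar n$ while the later sets $\tilde Y_n$ are nonconvex. In that generality it is false, as Section~\ref{sec:counter} shows. No valid instance is lost by imposing (\ref{eq:segment}): if $v_n=r$ eventually, then (\ref{eq:segment}) holds trivially for all large $m$. Finally, (\ref{eq:nested}) is needed for $n<m$ only to ensure that the governor is defined up to the instant $m$.
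\end{remark}

The implication (\ref{eq:key}) also yields a settling time that is uniform over the admissible errors from the instant $m$ on. Transients are summed below in the same way as in the regret analysis of \cite{oco}.

\begin{proposition}\label{prop:time}
Under the assumptions of Proposition~\ref{prop:main}, $v_n=r$ for all $n>m+T$, where $M=\sup_{k\geq0}\|C_\cl A_\cl^k\|$, $\sigma=\sum_{k\geq0}\|A_\cl^k\|$ and
\[
T=\frac{M\sigma}{\epsilon_m}\Big(\|\hat x_m-H^x_\infty v_m\|+\|H^x_\infty(r-v_m)\|\Big).
\]
\end{proposition}

\begin{proof}
The transient $\xi_n=z_n-H^x_\infty v_n$ satisfies
\[
\xi_{n+1}=A_\cl\xi_n-H^x_\infty(v_{n+1}-v_n).
\]
The increments $v_{n+1}-v_n$, $n\geq m$, are multiples of $r-v_m$ with nonnegative coefficients of sum at most one. Solving the recursion and summing norms therefore gives $M\sum_{n\geq m}\|\xi_n\|\leq\epsilon_mT$.

Suppose $v_N\neq r$ for some $N>m$. The command stays at $r$ once it gets there, so $v_n\neq r$ for $m<n\leq N$. For each such $n$ we have $M\|\xi_n\|\geq\epsilon_m$, since otherwise (\ref{eq:key}) would provide a feasible point of $[v_n,r]$ nearer to $r$ than $v_n$. Hence $N-m\leq T$.
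\end{proof}

\section{Examples}

\subsection{A rate-limited command}

In (\ref{eq:model}), take scalars $A_\cl=0$, $B_\cl=D_\cl=1$, $C_\cl=-1$ and $B_w=D_w=0$. Let $Y_\cl=[-\epsilon,\epsilon]$, $\tilde Y_n=\{0\}$ and $\epsilon_n=\epsilon$. A command $v$ is feasible at $n\geq1$ exactly when $|v-v_{n-1}|\leq\epsilon$. For $\hat x_0=v_0=0$ and a constant reference $r>0$, the governor produces $v_n=\min\{n\epsilon,r\}$. Proposition~\ref{prop:time} with $m=0$ gives $T=r/\epsilon$, so it predicts the exact settling time whenever $r/\epsilon$ is not an integer.

\subsection{A reference change after convexity is lost}\label{sec:counter}

Consider the scalar plant with $A=-\frac12$, $B=\frac32$, $C=1$, $K=0$, $\Gamma=1$ and
\[
X=[-\tfrac14,2],\qquad U=[-2,2],\qquad W=\tilde W=[-\tfrac1{32},\tfrac1{32}].
\]
With $L_x=\frac12$ and $L_w=\frac23$, the observer error obeys
\[
e_{n+1}=\begin{bmatrix}-1&3/2\\-2/3&1\end{bmatrix}e_n+\begin{bmatrix}0\\1\end{bmatrix}(w_{n+1}-w_n).
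\]
The square of this matrix is zero, so for $e_0=0$ the sets $\Omega_n=[-\frac1{16},\frac1{16}]^2$ are valid bounds. Every $\mathcal E^y(n,k)$, and also the infinite sum in Remark~\ref{rem:source}, lies in $E=[-\frac18,\frac18]\times[-\frac1{16},\frac1{16}]$. Moreover, $Y_\cl\ominus E\supseteq[-\frac18,\frac{15}8]^2$ and $H^y_\infty v=(v,v)$. The sets
\[
\tilde Y_0=\tilde Y_1=\{(0,0)\},\qquad \tilde Y_n=\{(0,0),(1,1)\}\quad(n\geq2)
\]
thus satisfy (\ref{eq:nested})--(\ref{eq:margin}) with $\epsilon_n=\frac18$.

Let $x_0=v_0=0$, $e_0=0$ and $w_n=0$ for all $n$. Let $r_2=1$ and $r_n=0$ for $n\neq2$. All hypotheses of \cite[Proposition 5]{source} hold with $\bar n=1$ and $r=0$; in particular, $(0,0)\in\bar O_\infty$.

We have $v_1=0$ and $\hat x_2=0$. Holding $v=1$ from this state gives the error-free outputs $(1-(-\frac12)^k,1)\in[0,\frac32]^2$, so $v_2=1$. As long as this command is kept, $\hat x_n\in[\frac34,\frac32]$ for $n\geq3$. The only other command allowed by $\tilde Y_n$ is $0$. It is infeasible, because it would lead to the state $-\frac12\hat x_n\leq-\frac38$, outside $X$. Hence $v_n=1\neq r$ for all $n\geq2$.

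\section{Conclusion}

For the governor of \cite{source}, with Schur dynamics, a feasible start and nested steady-state constraint sets with positive margins, finite-time convergence follows from superposition at a single instant. It suffices that the reference be constant after that instant, and that the steady-state constraint set at that instant be convex and admit the reference. The error bounds enter only through the margin condition (\ref{eq:margin}), and the same argument bounds the settling time.

\end{document}
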